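\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[sc,osf]{mathpazo}
\usepackage[height=8.5in,width=6.2in,letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[sort&compress,numbers]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corr}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\half}{\tfrac{1}{2}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{On Ando's square root iteration via the Cayley transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note is prompted by Sra's paper ``\emph{On the matrix square root via geometric optimization}'' (arXiv:1507.08366). Its main theorem states that a fixed-point iteration, first studied by Ando, converges to the square root of a positive definite matrix, with the S-Divergence to the limit decaying geometrically. The argument given there applies Banach's theorem in the Thompson metric. We prove the theorem in a few lines from the spectral theorem and two scalar identities: after a Cayley transform, a step of the iteration is a multiplication and the divergence is a power series with positive coefficients. The resulting rate improves the known one and is nearly optimal. Linear convergence in the Thompson metric from any positive definite starting point follows as a corollary.
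\end{abstract}

\section{Introduction}
Many iterations for the square root of a positive definite matrix $A$ use only sums and inverses; see \citet[Ch.~6]{higham08} for an overview of the subject. We consider the one generated by
\begin{equation}
  \label{eq:G}
  \Gc(X) := [(X+A)^{-1} + (X+I)^{-1}]^{-1}.
\end{equation}
This map goes back to \citet{ando81}. \citet{sra16} arrived at it by minimizing a sum of two S-Divergences $\delta_S^2$ (defined in~\eqref{eq:sdiv} below). His main result \citep[Theorem~4]{sra16} says that the iterates $X_k$ starting from $X_0=\half(A+I)$ converge to $A^{1/2}$, and that for some $\gamma<1$,
\begin{equation}
  \label{eq:claim}
  \delta_S^2(X_k,A^{1/2}) \le \gamma^k\,\delta_S^2(X_0,A^{1/2}),\qquad k\ge0.
\end{equation}

The proof in \citep{sra16} works with a second notion of distance, the Thompson metric $\delta_T$. It quotes three results on the behavior of $\delta_T$ under inverses, sums and translations, uses the invariance under $\Gc$ of the order interval $\Ic:=[2(I+A^{-1})^{-1},\half(A+I)]$, and invokes Banach's theorem. Its conclusion is the analogue of~\eqref{eq:claim} for $\delta_T$. The passage back to $\delta_S^2$ is not written out, and it does need an argument: the Thompson estimate holds for every starting point in $\Ic$, while~\eqref{eq:claim} can fail for such a point (Example~\ref{eg:nc}).

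We make two points.
\begin{list}{$\blacktriangleright$}{\leftmargin=1em}
\setlength{\itemsep}{0pt}
\item The theorem can be proved directly, with no auxiliary metric, matrix inequality or fixed-point theorem. The reason is that \emph{one change of variable simplifies both the iteration and the divergence}. Lemma~\ref{lem:z} and Theorem~\ref{thm:convg} contain the entire proof.
\item The simpler proof gives a better rate. For a suitably scaled matrix with condition number $\kappa$, it yields $1-\gamma$ of the optimal order $\kappa^{-1/4}$, where the constant of \citep{sra16} gives order $\kappa^{-1}$.
\end{list}

\subsection{Summary of existing analyses}
The first three items below concern the map~\eqref{eq:G}. The last describes the sources of our method.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item \textbf{Networks}: \citet{ando81} proved convergence in a study motivated by electrical networks; here we rely on the account in \citep{sra16}, which describes that proof as considerably longer than its own. Related fixed-point problems for ladder networks are treated by \citet{amt83}.
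\item \textbf{Contractions}: The argument of \citep{sra16}, which draws on \citep{leeLim,sraHo15}, is the simplest earlier one that we know. \citet{oviedo} follow the same plan for the related map $X\mapsto(A+\mu X)(X+\mu I)^{-1}$.
\item \textbf{Majorization-minimization}: \citet{weberSra} treat the iteration as a convex-concave procedure. Their general theorem covers many other problems, but gives only an $O(1/k)$ bound on objective values.
\item \textbf{Scalar reduction}: Diagonalizing a matrix iteration is standard, and so is the substitution $x\mapsto(x-\sqrt a)/(x+\sqrt a)$, which turns Newton's method for $x^2=a$ into squaring; see \citep[Chs.~5, 6]{higham08}. \citet{nakamura} solves the arithmetic-harmonic iteration by hyperbolic functions in the same spirit, and \citet{nieOka} extend this to power means. The product rule~\eqref{eq:prod} is classical too. It is the addition law for $\coth$, and it lies behind the closed form of the secant method for quadratics \citep{gillMiller,northshield}.
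\end{enumerate}
What we add is the observation that $\Gc$ is a secant step, and that the S-Divergence has a convenient form in the same coordinate.

\section{The Cayley transform}
Matrices are real symmetric or complex Hermitian, $\preceq$ is the semidefinite order, and $\norm{\cdot}$ is the operator norm. The \emph{S-Divergence} \citep{ssdiv} of $X,Y\succ0$ is
\begin{equation}
  \label{eq:sdiv}
  \delta_S^2(X,Y) := \log\det\left(\tfrac{X+Y}{2}\right)-\half\log\det(XY).
\end{equation}
It does not change when the same congruence is applied to $X$ and $Y$. For diagonal matrices it is the sum of the scalar divergences of the diagonal entries.

Fix $s>0$. The \emph{Cayley transform}
\begin{equation*}
  z(x) := \frac{x-s}{x+s}
\end{equation*}
is an increasing bijection from $(0,\infty)$ onto $(-1,1)$, with $z(s)=0$.

\begin{lemma}
  \label{lem:z}
  For all $x,w>0$,
  \begin{align}
    \label{eq:prod}
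    z\Bigl(\frac{xw+s^2}{x+w}\Bigr) &= z(x)\,z(w),\\
    \label{eq:series}
    \delta_S^2(x,s) &= -\half\log\bigl(1-z(x)^2\bigr)=\sum_{m\ge1}\frac{z(x)^{2m}}{2m}.
  \end{align}
\end{lemma}
\begin{proof}
  The first identity follows from $xw+s^2\pm s(x+w)=(x\pm s)(w\pm s)$, and the second from $1-z(x)^2=4xs/(x+s)^2$.
\end{proof}

\subsection{Iteration for the matrix square root}
Let $A\succ0$ and $X^*:=A^{1/2}$. The iteration of \citep{sra16} is
\begin{equation}
  \label{eq:iter}
  \boxed{\quad X_0=\half(A+I),\qquad X_{k+1}=[(X_k+A)^{-1}+(X_k+I)^{-1}]^{-1}.\quad}
\end{equation}
We express its rate through the largest ratio of arithmetic to geometric mean on the spectrum of $A$:
\begin{equation*}
  c:=\max_{a\in\operatorname{spec}(A)}\frac{a+1}{2\sqrt a}\ \ge 1,\qquad\qquad \rho:=\frac{3c-1}{3c+1}\ <1.
\end{equation*}

\begin{theorem}[Convergence]
  \label{thm:convg}
  The iterates~\eqref{eq:iter} converge to $X^*$, and with $\gamma=\rho^2<1$ they satisfy
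  \begin{equation*}
    \delta_S^2(X_k,X^*)\le\gamma^k\,\delta_S^2(X_0,X^*)\qquad\text{for all }k\ge0.
  \end{equation*}
\end{theorem}
\begin{proof}
  In an orthonormal eigenbasis of $A$, every $X_k$ is diagonal. Fix a diagonal position, and let $a$, $s=\sqrt a$ and $x_k$ be the entries of $A$, $X^*$ and $X_k$ there. Then $x_0=\half(a+1)$ and $x_{k+1}=g(x_k)$, where
  \begin{equation*}
    g(x)=\frac{(x+a)(x+1)}{2x+a+1}=\frac{xw+s^2}{x+w}\qquad\text{with } w=x+a+1.
  \end{equation*}
  Hence, by~\eqref{eq:prod},
  \begin{equation}
    \label{eq:key}
    z(g(x))=z(x)\,z(x+a+1),\qquad x>0.
  \end{equation}
  Suppose that $s\le x_k\le x_0$, as is true for $k=0$. Then $s<x_k+a+1\le3x_0\le3cs$. Since $z(3cs)=\rho$, identity~\eqref{eq:key} gives
  \begin{equation}
    \label{eq:step}
    0\le z(x_{k+1})\le\rho\,z(x_k).
  \end{equation}
  In particular $s\le x_{k+1}\le x_k$, so~\eqref{eq:step} holds for all $k$ by induction. Thus $z(x_k)\to0$, that is, $x_k\to s$. Applying~\eqref{eq:step} to each term of~\eqref{eq:series} gives $\delta_S^2(x_{k+1},s)\le\rho^2\delta_S^2(x_k,s)$. Summing over the diagonal, we obtain $\delta_S^2(X_{k+1},X^*)\le\rho^2\delta_S^2(X_k,X^*)$.
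\end{proof}

This is the full statement of \citep[Theorem~4]{sra16}. There $X^*$ is also described as the minimizer of $\delta_S^2(X,A)+\delta_S^2(X,I)$. Our proof does not use this description; the appendix verifies it for completeness. We now turn to the variants that \citep{sra16} mentions alongside the theorem.

\medskip
\noindent\emph{Remark 1:} Replace $I$ by $B\succ0$ in~\eqref{eq:iter}. Then the matrices $B^{-1/2}X_kB^{-1/2}$ are the iterates~\eqref{eq:iter} for $A'=B^{-1/2}AB^{-1/2}$. By congruence invariance, Theorem~\ref{thm:convg} holds with $X^*$ equal to the geometric mean $B^{1/2}(A')^{1/2}B^{1/2}$ and with $c$ computed from $A'$.

\medskip
\noindent\emph{Remark 2:} If $A\succeq0$ is singular, the divergences in~\eqref{eq:claim} are infinite, but $X_k\to A^{1/2}$ still holds. The proof above handles each positive eigenvalue. For $a=0$ we have $x_0=\half$ and $1/x_{k+1}=1/x_k+1/(x_k+1)$. So $x_k$ decreases, $1/x_k$ grows by at least $\tfrac23$ per step, and $0<x_k\le3/(2k+6)$.

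\medskip
The argument of \citep{sra16} also covers starting points in $\Ic$ that do not commute with $A$, provided the error is measured in the Thompson metric
\begin{equation*}
  \delta_T(Y,X):=\norm{\log(X^{-1/2}YX^{-1/2})}=\min\{d\ge0:\ e^{-d}X\preceq Y\preceq e^dX\}.
\end{equation*}
We recover this from~\eqref{eq:key} by the usual comparison principle for monotone maps.

\begin{corr}
  \label{cor:any}
  Let $Y_0\succ0$ and $Y_{k+1}=\Gc(Y_k)$. Choose $b\ge c$ with $b^{-1}X^*\preceq Y_0\preceq bX^*$, and set $r=(3b-1)/(3b+1)$. Then $\delta_T(Y_k,X^*)\le r^k\delta_T(Y_0,X^*)$, and so $Y_k\to X^*$. If $Y_0\in\Ic$, one may take $r=\rho$.
\end{corr}
\begin{proof}
  Suppose that $d:=\delta_T(Y_k,X^*)\le\log b$, as is true for $k=0$. Inversion reverses the order, so $\Gc$ preserves it, and
  \begin{equation*}
    \Gc(e^{-d}X^*)\preceq Y_{k+1}\preceq\Gc(e^dX^*).
  \end{equation*}
  In the eigenbasis of $A$ the outer matrices are diagonal, with entries $g(x)$ for $x=e^{\pm d}s$. For such $x$ we have $s<x+a+1\le3bs$. Since $z(e^us)=\tanh(u/2)$, identity~\eqref{eq:key} and the concavity of $\tanh$ on $[0,\infty)$ give
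  \begin{equation*}
    |z(g(x))|\le r\tanh(d/2)\le\tanh(rd/2).
  \end{equation*}
  This says that $e^{-rd}s\le g(x)\le e^{rd}s$. Hence $\delta_T(Y_{k+1},X^*)\le rd$, and the bound follows by induction. Finally, the endpoints of $\Ic$ have entries $2a/(a+1)\ge s/c$ and $\half(a+1)\le cs$, so $b=c$ is admissible for every $Y_0\in\Ic$.
\end{proof}

One cannot replace $\delta_T$ by $\delta_S^2$ in this corollary. Every proof of~\eqref{eq:claim} must therefore use more about $X_0$ than its membership in $\Ic$.

\begin{example}
  \label{eg:nc}
  Let $S=\diag(\epsilon,\epsilon^{-1})$, $A=S^2$, and $Y_0=S^{1/2}CS^{1/2}$, where $C=\left(\begin{smallmatrix}5&4\\4&5\end{smallmatrix}\right)$ has eigenvalues $1$ and $9$. Here $c=\half(\epsilon+\epsilon^{-1})$ and $\Ic=[c^{-1}S,cS]$, so $Y_0\in\Ic$ for small $\epsilon>0$. As $\epsilon\to0$,
  \begin{equation*}
    S^{-1/2}\Gc(Y_0)S^{-1/2}=[(C+S)^{-1}+(C+S^{-1})^{-1}]^{-1}\ \longrightarrow\ [\diag(\tfrac15,0)+\diag(0,\tfrac15)]^{-1}=5I.
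  \end{equation*}
  Thus $\delta_S^2(\Gc(Y_0),S)\to\delta_S^2(5I,I)=\log\frac95$, whereas $\delta_S^2(Y_0,S)=\delta_S^2(C,I)=\log\frac53$. For small $\epsilon$, the first step increases the divergence.
\end{example}

\section{Comparison of rates}
The contraction constant obtained in \citep{sra16} is
\begin{equation*}
  \gamma_T=\frac{N}{N+1},\qquad\text{where}\quad N:=\frac{1+\norm{A}}{2\min(\lambda_{\min}(A),1)}.
\end{equation*}
Our constants $\rho^2$ (for $\delta_S^2$) and $\rho$ (for $\delta_T$) never exceed it, and they leave little room for improvement.

\begin{prop}
  \label{prop:rates}
  We have $\rho\le c^2/(c^2+1)\le\gamma_T$. If $A\ne I$, then every $\gamma$ for which~\eqref{eq:claim} holds satisfies $\sqrt\gamma\ge c/(c+1)$, and consequently $1-\sqrt\gamma\le\frac32(1-\rho)$.
\end{prop}
\begin{proof}
  The first inequality rearranges to $(2c-1)(c-1)\ge0$. For the second, let $a$ be an eigenvalue at which $c$ is attained. Then
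  \begin{equation*}
    c^2=\frac{(a+1)^2}{4a}\le\frac{(a+1)\max(a,1)}{2a}=\frac{a+1}{2\min(a,1)}\le N.
  \end{equation*}
  If $A\ne I$, then this $a$ differs from $1$, so $z(x_0)>0$. By~\eqref{eq:key}, all $z(x_k)$ are positive and $z(x_{k+1})/z(x_k)\to z(s+a+1)=c/(c+1)$. By~\eqref{eq:series}, $\delta_S^2(X_k,X^*)\ge\half z(x_k)^2$. Taking $k$th roots in~\eqref{eq:claim} and letting $k\to\infty$ gives $\sqrt\gamma\ge c/(c+1)$. Finally, $1/(c+1)\le3/(3c+1)=\frac32(1-\rho)$.
\end{proof}

For instance, scale $A$ so that its extreme eigenvalues are $\kappa^{-1/2}$ and $\kappa^{1/2}$. Then $c=\half(\kappa^{1/4}+\kappa^{-1/4})$ and $N=\half(\kappa+\kappa^{1/2})$. As $\kappa\to\infty$ we get $1-\rho\sim\frac43\kappa^{-1/4}$, compared with $1-\gamma_T\sim2\kappa^{-1}$.

\section{Conclusions}
On each eigenspace of $A$, Ando's iteration takes a secant step for $x^2=a$ through the points $x$ and $x+a+1$. The Cayley transform turns this step into the product~\eqref{eq:key}, from which the convergence theorem of \citep{sra16} follows with a nearly optimal rate. The method is special to this iteration, and it bounds only the distance to the solution. The contraction argument of \citep{sra16} compares any two orbits in $\Ic$, and its tools remain available for means of three or more matrices, where a common diagonalization need not exist.

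\appendix
\section{Technical details}
We check the known fact \citep[Corollary~3]{sra16} that $S=A^{1/2}$ is the unique minimizer of $\delta_S^2(X,A)+\delta_S^2(X,I)$ over $X\succ0$, using a standard block matrix argument. Up to an additive constant, the objective equals $\log[\det(X+A)\det(X^{-1}+I)]$. Write
\begin{equation*}
  M:=\begin{pmatrix}X+A&I+S\\I+S&X^{-1}+I\end{pmatrix}
  =\begin{pmatrix}X&I\\I&X^{-1}\end{pmatrix}+\begin{pmatrix}A&S\\S&I\end{pmatrix}.
\end{equation*}
Both summands are positive semidefinite, and their kernels are $\{(v,-Xv)\}$ and $\{(v,-Sv)\}$. Taking a Schur complement in $M\succeq0$ gives $X+A\succeq(I+S)(X^{-1}+I)^{-1}(I+S)\succ0$, and therefore
\begin{equation*}
  \det(X+A)\det(X^{-1}+I)\ge\det(I+S)^2.
\end{equation*}
Equality holds exactly when the Schur complement vanishes, that is, when $\dim\ker M$ equals the size of $A$. Since $\ker M$ is the intersection of the two kernels above, this happens if and only if $X=S$. \qed

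\end{document}
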